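# The Exact Threshold for Uniform Consistency of Tikhonov Regularized Instrumental Variable Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Gagliardini and Scaillet (2012) prove that their instrumental variable estimator, with a Sobolev penalty of order $l$ and $d$ endogenous regressors, is uniformly consistent when $2l>d$. They conjecture that this embedding condition can be dropped. Under regularity and tuning conditions of their kind, and a source condition of arbitrary order $\delta>0$, we show that the conjecture is true for $2l=d$ and false for $2l<d$. In the latter case, for densities with $m\ge \max\{2,l\}$ derivatives, uniform consistency holds for all designs and all continuous structural functions if and only if $\delta\ge (d-2l)/(2d+4l+4m)$. Sufficiency is proved on the whole support if $l\le1$, and on interior compact sets if $l\ge2$. Below the threshold, every nonzero smooth structural function with interior compact support admits an identified design in which the error diverges polynomially. The results extend to derivatives of order at most $l$. When embedding fails or exogenous regressors are present, we also prove a minimax lower bound in sup norm. Above the threshold, the estimator attains it if the design density is known or sufficiently smooth.

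**Keywords and phrases:** Instrumental Variable, Tikhonov Regularization, Uniform Consistency, Source Condition, Minimax Lower Bound.

**JEL classification:** C13, C14, C26.

**AMS classification:** 62G08, 62G20.

## 1 Introduction

An estimated structural curve is read point by point, and convergence in sup norm is what justifies such a reading. For nonparametric instrumental variable (IV) regression, the Tikhonov estimators of Hall and Horowitz (HH, 2005) and Darolles, Fan, Florens and Renault (DFFR, 2011) were first analyzed in $L^2$. Gagliardini and Scaillet (GS, 2012) replace the $L^2$ penalty by a Sobolev norm of order $l$. Their Tikhonov Regularized (TiR) estimator is consistent in that norm. It is therefore uniformly consistent when $2l$ exceeds the number $d$ of endogenous regressors. After their Proposition 1, they state uniform consistency for $2l\le d$ as a conjecture.

The aim of this paper is to determine how far the embedding condition can be weakened. Under a source condition of unspecified order, it can be weakened to $2l\ge d$ and no further. Without a source condition it cannot be weakened at all, even in infinitely differentiable models.

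The main contribution is the exact boundary for $2l<d$. Let $\delta$ be the order of the source condition and let the density have $m\ge \max\{2,l\}$ derivatives. With tuning as in GS, uniform consistency holds for every design and every continuous structural function if and only if
$$\delta\ \ge\ \frac{d-2l}{2(d+2l+2m)} .$$
For $l\ge2$ the positive half is proved away from the boundary of the support. The negative half is not caused by roughness of the target. Given any nonzero smooth structural function with interior compact support, we construct a design satisfying the hypotheses of the consistency theorem of GS in which the sup-norm error grows like a power of the sample size. The same phenomenon affects the estimated slope with one regressor and a first-order penalty.

We also ask how far the uniform rate in Proposition 2 of GS can be improved. When embedding fails or exogenous regressors are present, we give a lower bound for all estimators. Above the threshold, the TiR estimator attains it, logarithms included, if the design density is known or sufficiently smooth.

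Several earlier results are close to ours. Chen and Christensen (2018) obtain optimal sup-norm rates for sieve estimators over Hölder balls, under conditions that link the operator to the sieve basis. We impose no such link. Babii (2020) controls the $L^2$ regularized estimator in sup norm through the norm of the adjoint operator from $L^2$ to the continuous functions. This bounds the amplification of noise by order $\lambda^{-1}$, where $\lambda$ is the regularization parameter. Using the smoothness of the density, we lower that order to $\lambda^{-1/2-d/(2d+4m)}$. The kernel IV estimators of Meunier, Li, Christensen and Gretton (2024), Lob, Singh and Vijaykumar (2025), Shen et al. (2025) and Baquet and Van Bever (2026) penalize by a reproducing kernel norm. Point evaluation is then continuous by construction, which is the property that fails here. The idea of reaching the sup norm by embedding the range of a fractional power of the operator is used for ordinary regression by Fischer and Steinwart (2020). We are not aware of an earlier necessary and sufficient condition for uniform consistency of a Tikhonov IV estimator.

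Section 2 presents the setting. Section 3 gives the sufficient conditions, Section 4 the counterexamples, and Section 5 the optimal rate. Regularity conditions and all proofs are in the Appendices.

## 2 The model and the TiR estimator

We observe i.i.d. copies $(Y_t,X_t,Z_t,V_t)$, $t=1,\dots,T$, of $(Y,X,Z,V)$. The endogenous regressor $X$ takes values in $\mathcal X=[0,1]^d$. The instrument $Z$ is in $\mathbb R^p$ and the exogenous regressor $V$ is in $\mathbb R^q$, with $d,p\ge1$ and $q\ge0$. Let $f$ be the density of $(X,Z,V)$, which we call the design, and let $\mu(z,v)=E[Y\mid Z=z,V=v]f_{Z,V}(z,v)$. The restriction $E[Y-\varphi_0(X,V)\mid Z,V]=0$ is used on $\mathcal Z\times\mathcal V=[0,1]^p\times[0,1]^q$, where it reads
$$\int_{\mathcal X}\varphi_0(x,v)f(x,z,v)\,dx=\mu(z,v).\tag{1}$$
Until Section 5 we fix $v$ and drop it from the notation.

Let $l\ge0$ be an integer and suppose $\varphi_0\in H:=H^l(\mathcal X)$, with scalar product $\langle u,u'\rangle_H=\sum_{|\alpha|\le l}\int_{\mathcal X}\partial^\alpha u\,\partial^\alpha u'$. Given kernel estimators $\hat f,\hat\mu$ and an estimator $\hat w$ of a positive weight $w$, the TiR estimator $\hat\varphi_\lambda$ minimizes
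$$\int_{\mathcal Z}\hat w(z)\Big(\int_{\mathcal X}\varphi(x)\hat f(x,z)\,dx-\hat\mu(z)\Big)^2dz+\lambda\|\varphi\|_H^2.\tag{2}$$
The criterion of GS with weighting function $\hat\Omega$ corresponds to $\hat w=\hat\Omega\hat f_{Z|V}/\hat f_{Z,V}^2$. The case $l=0$ is the $L^2$ penalty of HH and DFFR.

Put $a=\sqrt w f$, $\hat a=\sqrt{\hat w}\hat f$ and $\hat r=\sqrt{\hat w}\hat\mu$. Let $A,\hat A:H\to L^2(\mathcal Z)$ be the integral operators with kernels $a,\hat a$. The estimator and its population counterpart are
$$\hat\varphi_\lambda=(\lambda+\hat A^*\hat A)^{-1}\hat A^*\hat r,\qquad \varphi_\lambda=(\lambda+A^*A)^{-1}A^*A\varphi_0.\tag{3}$$

**Assumption 1:** *The operator $A$ is injective.*

**Assumption 2:** *For some $\delta\in(0,1]$, $\varphi_0=(A^*A)^\delta\theta$ with $\|\theta\|_H\le M$.*

These are the identification and source conditions of GS. The regularity conditions C.1–C.3 are listed in Appendix 1. They give $f$ and $\mu$ a number $m\ge2$ of derivatives. As in GS, they give $f$ a number
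$$k:=\max\{m,l\}$$
of derivatives in $x$.

The bandwidths are $h\asymp T^{-\eta}$ for $(X,Z)$ and $h_1\asymp T^{-\eta_1}$ for $V$. We write $\hat\varphi=\hat\varphi_{\lambda_T}$, where $\lambda_T\asymp T^{-\gamma}$. In Sections 3 and 4 we require
$$\gamma+q\eta_1+(d+p)\eta<1,\qquad 0<\gamma<\min\Big\{m\eta,\ m\eta_1,\ \frac{1-q\eta_1-p\eta}{2}\Big\}.\tag{4}$$
Conditions (16)–(18) of GS imply (4).

To treat the function and its derivatives together, fix an integer $0\le s\le l$. The conjecture concerns $s=0$. For $0<\lambda\le1$ define
$$\Delta=\frac d2+s-l,\qquad \delta^*=\frac{\max\{\Delta,0\}}{d+2l+2k},\qquad \kappa(\lambda)=\begin{cases}1,&\Delta<0,\\ \sqrt{\log(e/\lambda)},&\Delta=0,\\ \lambda^{-\delta^*},&\Delta>0.\end{cases}\tag{5}$$
The embedding condition is $\Delta<0$, and we always have $\delta^*<1/2$. The loss is
$$\|u\|_{s,\infty}=\max_{|\beta|\le s}\ \sup_{x\in\mathcal S}|\partial^\beta u(x)|.$$
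Here $\mathcal S=\mathcal X$ if $l\le1$ or $\Delta\le0$. Otherwise $\mathcal S$ is an arbitrary closed cube inside $(0,1)^d$.

## 3 Uniform consistency

**Proposition 1:** *Let C.1–C.3 and (4) hold.*

(i) *Under Assumption 2 with $\delta>\delta^*$, the function $\varphi_0$ is of class $C^s$ on $\mathcal S$ and*
$$\|\hat\varphi-\varphi_0\|_{s,\infty}=O_p\big(\kappa(\lambda_T)\lambda_T^{\min\{\delta,1/2\}}\big)=o_p(1).$$

(ii) *Under Assumption 2 with $\delta=\delta^*>0$, if $\varphi_0\in C^s(\mathcal X)$, then $\|\hat\varphi-\varphi_0\|_{s,\infty}=o_p(1)$.*

(iii) *Under Assumption 1, if $\Delta<0$, then $\|\hat\varphi-\varphi_0\|_{s,\infty}=o_p(1)$.*

For $s=0$ and $2l=d$ we have $\delta^*=0$ and $\mathcal S=\mathcal X$, so part (i) proves the conjecture in that case. Part (iii) is the embedding argument of GS, recorded without a source condition for comparison with the next section.

The proof rests on an inequality of Gagliardo–Nirenberg type. A function $A^*\psi$ solves an elliptic equation of order $2l$ whose right-hand side has $k$ bounded derivatives. Interpolating between this information and the Sobolev norm gives
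$$\|A^*\psi\|_{s,\infty}\le C\kappa(\lambda)\big(\|A^*\psi\|_H+\sqrt\lambda\,\|\psi\|_{L^1(\mathcal Z)}\big),\qquad 0<\lambda\le1.\tag{6}$$
Thus $\kappa(\lambda)$ is the price of passing from the Sobolev norm to the sup norm.

When $l\ge2$ and $\Delta>0$, extending (6) to $\mathcal X$ would require pointwise estimates for a higher-order Neumann problem up to the edges of a cube. We do not prove these (see Barton and Mayroboda, 2015, for the difficulties). The counterexamples below live in the interior, so they are not affected.

## 4 Examples of divergence

**Proposition 2:** *Let $\Delta\ge0$, and let $\varphi_0\in C_c^\infty((0,1)^d)$ be any nonzero function supported in $\mathcal S$. Let $Y=\varphi_0(X)+U$, with $U$ standard normal and independent of $(X,Z,V)$, and let $w$ be constant.*

(i) *For every $\delta\in(0,1/2)$ there is a design satisfying C.1 and Assumptions 1 and 2, for some $M$, with the following property. Under C.2, C.3 and (4), there are $c,\lambda_0>0$ such that, with probability tending to one,*
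$$\|\hat\varphi_\lambda-\varphi_0\|_{s,\infty}\ \ge\ c\,\frac{\kappa(\lambda)\lambda^{\delta}}{|\log\lambda|^{k+3}}\qquad\text{for all }\lambda\in[\lambda_T,\lambda_0].\tag{7}$$
*In particular, if $\delta<\delta^*$, the error of $\hat\varphi$ is at least of order $T^{\gamma(\delta^*-\delta)}(\log T)^{-k-3}$.*

(ii) *There is an infinitely differentiable design satisfying C.1 and Assumption 1 such that, under C.2, C.3 and (4), $\|\hat\varphi-\varphi_0\|_{s,\infty}\to\infty$ in probability along a subsequence of sample sizes.*

The designs depend neither on $T$ nor on the tuning. The model in (i) satisfies Assumptions 1–4, B.1–B.3, B.6 and B.7 of GS with $\Omega_0=\hat\Omega=1$. It therefore disproves the conjecture whenever $2l<d$. Since (7) is simultaneous in $\lambda$, it covers data driven choices in that range. It also shows that, for $\Delta\ge0$ and $\delta<1/2$, the rate in Proposition 1 (i) is sharp up to logarithms. Propositions 1 and 2 together give the following characterization.

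**Corollary 1:** *Fix $\delta\in(0,1]$ and tuning sequences satisfying (4). Then $\|\hat\varphi-\varphi_0\|_{s,\infty}=o_p(1)$ in every model satisfying C.1–C.3, Assumptions 1 and 2, and $\varphi_0\in C^s(\mathcal X)$, if and only if $\delta\ge\delta^*$. If Assumption 2 is removed from this list, the statement holds if and only if $\Delta<0$.*

For instance, let $m=2$. The threshold is $1/10$ for the $L^2$ penalty with one regressor, and $1/18$ for the first-order penalty with three regressors. It is $1/14$ for the slope when $d=l=1$, the values used in the Engel curve application of GS. For fixed $l$ and $m$ it tends to $1/2$ as $d$ grows.

To see the mechanism, let $e$ be a smooth bump and $\xi$ a tall narrow spike, orthonormal in $H$. We arrange for $e+\xi$ and $e-\xi$ to be eigenfunctions of $A^*A$ with eigenvalues $\nu$ and $4\nu$. The structural function loads equally on both, so the spikes cancel. When $\lambda$ is of order $\nu$, regularization shrinks the two components by different factors, and the spike appears in the estimate. The only limit on its height is the smoothness of the density, which allows a height of order $\kappa(\nu)$.

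The failure in (i) is specific to the estimator. By Lemmas A.3 and A.4, $\hat\varphi$ still converges in $H$ at a polynomial rate. Hence the averages of $\partial^\beta\hat\varphi$ over cubes of side $1/\log T$ converge uniformly to $\partial^\beta\varphi_0$, for $|\beta|\le s$. Independence of $U$ is not essential either, since the proof uses the law of $U$ only through (1) and C.1.

## 5 Optimal uniform rate

We now let $v$ vary and take $w=\hat w=1$. Let $\mathcal P$ be the set of distributions that satisfy C.1, $E[e^{|Y|}\mid Z,V]\le M$, and Assumptions 1 and 2 at every $v\in\mathcal V$, with common $\delta$ and $M$. The loss of an estimator $\tilde\varphi$ is
$$\ell(\tilde\varphi)=\sup_{v\in\mathcal V}\|\tilde\varphi(\cdot,v)-\varphi_0(\cdot,v)\|_{s,\infty}.$$
In place of (4), set
$$h=h_1=\Big(\frac{\log T}{T}\Big)^{1/(2m+q)},\qquad \lambda_T=h^{2m/(1+2\delta)},\qquad R_T=\kappa(\lambda_T)\lambda_T^\delta.\tag{8}$$
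Explicitly,
$$R_T=\Big(\frac{\log T}{T}\Big)^{\frac{2m}{2m+q}\cdot\frac{\delta-\delta^*}{1+2\delta}}$$
if $\Delta\ne0$. There is an additional factor of order $\sqrt{\log T}$ if $\Delta=0$.

**Proposition 3:** (i) *Let $\delta\in(0,1]$, let $M$ be large enough, and suppose that $\Delta\ge0$ or $q\ge1$. For some $c>0$,*
$$\liminf_{T\to\infty}\ \inf_{\tilde\varphi}\ \sup_{P\in\mathcal P}P\big(\ell(\tilde\varphi)\ge cR_T\big)>0 .$$
*This remains true if the estimator may use $f$, and if only infinitely differentiable $\varphi_0$ are admitted.*

(ii) *Let $\delta>\delta^*$, and let C.2 and (8) hold. Suppose either that $f$ is known and replaces $\hat f$ in (2), or that*
$$2m\ \ge\ (1+2\delta)\max\Big\{d+p,\ \frac{d+2p}{2\delta}\Big\}.\tag{9}$$
*Then $\sup_{P\in\mathcal P}P(\ell(\hat\varphi)>CR_T)\to0$ for some $C$.*

For $0<\delta\le\delta^*$ the sequence $R_T$ does not vanish, so no estimator is consistent uniformly over $\mathcal P$. At $\delta=\delta^*$, the convergence in Proposition 1 (ii) thus holds model by model.

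The result is also informative under embedding. With exponents constant in $v$, the rate exponent in Proposition 2 of GS is at most
$$\min\Big\{\frac{1-q\eta_1-\gamma-\min\{\gamma,p\eta\}}2,\ m\eta_1-\frac\gamma2,\ \delta\gamma\Big\}.$$
This is strictly below our exponent $\varkappa=2m\delta/((2m+q)(1+2\delta))$. Indeed, if the last two entries are at least $\varkappa$, then $\gamma\ge\varkappa/\delta$ and $\eta_1\ge1/(2m+q)$, so the first is less than $\varkappa$.

Condition (9) is sufficient for the estimation of $f$ to leave the rate unchanged. We do not claim that it is necessary, and we leave open the optimal rate for unknown $f$ when it fails.

## Appendix 1: List of regularity conditions

The norm $\|\cdot\|_{C^j}$ is the largest sup norm of the derivatives of order at most $j$, which are required to be continuous.

**C.1:** *With $f=0$ for $x\notin\mathcal X$, we have $\|f\|_{C^m(\mathbb R^{d+p+q})}\le M$, $\|\mu\|_{C^m(\mathbb R^{p+q})}\le M$ and $E[Y^2\mid Z,V]f_{Z,V}(Z,V)\le M$. Moreover, $\|f(\cdot,z,v)\|_{C^k(\mathcal X)}\le M$ for $(z,v)\in\mathcal Z\times\mathcal V$.*

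**C.2:** *The kernel $K$ on $\mathbb R$ is Lipschitz and compactly supported, with $\int K=1$ and $\int y^jK(y)dy=0$ for $0<j<m$. Writing $K_h(y)=\prod_ih^{-1}K(y_i/h)$,*
$$\hat f=\frac1T\sum_tK_h(X_t-x)K_h(Z_t-z)K_{h_1}(V_t-v),\qquad \hat\mu=\frac1T\sum_tY_tK_h(Z_t-z)K_{h_1}(V_t-v).$$

**C.3:** *We have $1/M\le w\le M$, $\hat w\ge0$, and*
$$\sup_{\mathcal Z}|\hat w-w|=O_p\Big(\sqrt{\log T/(Th^ph_1^q)}+h^m+h_1^m\Big).$$

These are versions of Conditions B.1–B.3, B.6 and B.7 of GS, with the smoothness stated directly for $f$ and $\mu$. Below, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|$ is the $L^2$ norm.

## Appendix 2: Sup-norm bounds for the adjoint operator

Let $\mathcal D=\sum_{|\alpha|\le l}(-1)^{|\alpha|}\partial^{2\alpha}$. For $F\in L^2(\mathcal X)$, let $\mathcal D^{-1}F$ denote the unique $u\in H$ such that $\langle u,g\rangle_H=\int Fg$ for all $g\in H$. Then $\|u\|_H\le\|F\|$, and $\mathcal Du=F$ in the open cube. If $\phi\in C_c^\infty((0,1)^d)$, then $\mathcal D^{-1}\mathcal D\phi=\phi$. Finally,
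$$A^*\psi=\mathcal D^{-1}\int_{\mathcal Z} a(\cdot,z)\psi(z)\,dz,$$
and likewise for $\hat A^*$.

**Lemma A.1:** *Let $F$ be continuous on $\mathcal X$ and $u=\mathcal D^{-1}F$.*

(i) *We have $\|u\|_H+\|u\|_{s,\infty}\le C\|F\|_\infty$.*

(ii) *Let $F\in C^k(\mathcal X)$, $0<\lambda\le1$ and $\mathcal N=\|u\|_H+\sqrt\lambda\|F\|_{C^k}$. Then $\|u\|_{s,\infty}\le C\kappa(\lambda)\mathcal N$. The derivatives $\partial^\beta u$, $|\beta|\le s$, are Hölder continuous on $\mathcal S$, with a fixed exponent and constant $C\|F\|_{C^k}$.*

(iii) *If moreover $\Delta>0$ and $\tau=\tau(\lambda):=\lambda^{1/(d+2l+2k)}$, then $\tau\sup_{\mathcal S}|\nabla\partial^\beta u|\le C\kappa(\lambda)\mathcal N$ for $|\beta|\le s$.*

**Proof:** For $\Delta<0$, everything follows from the embedding of $H^{l-s}$ in a Hölder space.

*The case $\Delta=0$.* The form $\langle\cdot,\cdot\rangle_H$ defines a bounded operator from $W^{l,n}(\mathcal X)$ to the dual of $W^{l,n'}(\mathcal X)$, for $1<n<\infty$ and $1/n+1/n'=1$. It is invertible at $n=2$. Both families are complex interpolation scales, by extension from the cube and by duality. The theorem of Šneĭberg (1974) states that invertibility of an operator between such scales holds on an open set of parameters. So the operator is invertible for some $n>2$. The resulting solution lies in $H$ and hence equals $u$. Thus $\|u\|_{W^{l,n}}\le C\|F\|_\infty$.

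Since $(l-s)n>d$, it follows that $\|\partial^\beta u\|_{C^{\epsilon}}\le C\|F\|_\infty$ for $|\beta|\le s$ and some $\epsilon\in(0,1)$. This gives (i) and the Hölder bound.

We conclude by the argument of Brezis and Wainger (1980). The critical Sobolev inequality is $\|g\|_{L^j}\le C\sqrt j\|g\|_{H^{d/2}}$ for $j\ge2$ (Ozawa, 1995). Comparing $\partial^\beta u(x)$ with its average over a cube in $\mathcal X$ of side $\rho\le1$ containing $x$ yields
$$|\partial^\beta u(x)|\le C\rho^{-d/j}\sqrt j\,\|u\|_H+C\rho^\epsilon\|F\|_\infty .$$
Take $\rho=\lambda^{1/(2\epsilon)}$ and $j=2+\log(1/\rho)$.

*The case $\Delta>0$.* Note that $\kappa(\lambda)=\tau^{-\Delta}$ and $\sqrt\lambda=\tau^{k+l+d/2}$. Hölder's inequality and the embedding $H^{l-s}\subset L^{d/\Delta}$ give, for any set $Q\subset\mathcal X$ of measure at least $c\rho^d$,
$$\Big(\frac1{|Q|}\int_Q|\partial^\beta g|^2\Big)^{1/2}\le C\rho^{-\Delta}\|g\|_H,\qquad g\in H,\ |\beta|\le s.\tag{10}$$

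We first bound $F$. Fix $\varrho\in C_c^\infty((0,1/2)^d)$ with integral one and vanishing moments of orders $1,\dots,k-1$. For $x\in\mathcal X$, choose a diagonal sign matrix $S$ such that $\varrho_x(y)=\tau^{-d}\varrho(S(y-x)/\tau)$ is supported in the open cube. For $|\beta|\le k$, Taylor's formula and integration by parts give
$$\Big|\partial^\beta F(x)-\int\varrho_x\partial^\beta F\Big|\le C\tau^{k-|\beta|}\|F\|_{C^k},$$
$$\Big|\int\varrho_x\partial^\beta F\Big|=|\langle u,\partial^\beta\varrho_x\rangle_H|\le C\tau^{-|\beta|-l-d/2}\|u\|_H .$$
Therefore
$$\|\partial^\beta F\|_\infty\le C\tau^{-|\beta|-l-d/2}\mathcal N,\qquad|\beta|\le k.\tag{11}$$
If $l=0$, then $u=F$ and $s=0$, and the lemma follows.

Let $l\ge1$. We use the interior elliptic estimate (Agmon, Douglis and Nirenberg, 1959). Suppose that $\mathcal L$ has constant coefficients, the principal part of $\mathcal D$, and lower-order coefficients bounded by one. If $g\in L^2$ and $\mathcal Lg\in L^\infty$ on the unit ball, then for $d<n<\infty$ the $W^{2l,n}$ norm of $g$ on the ball of radius $1/2$ is at most $C(\|g\|+\|\mathcal Lg\|_\infty)$. The same is then true of its $C^{2l-1}$ norm.

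There is a fixed $\rho_0\in(0,1]$ such that $\mathcal Du=F$ on every ball of radius $\rho_0$ centered in $\mathcal S$. For $l\ge2$ this holds because $\mathcal S$ is interior. For $l=1$ we extend $u$ and $F$ by even reflection across all faces. Summing the weak equations over the reflected cubes shows that $\mathcal Du=F$ on $\mathbb R^d$. A function $F\in C^k$ has a Lipschitz extension, so (11) is preserved for $|\beta|\le1$.

Applying the interior estimate to $u$ on these balls proves (i), since $s\le2l-1$. Next apply it to $g(y)=(\partial^\beta u)(x+\rho_0\tau y)$, where $x\in\mathcal S$ and $|\beta|\le s$. The rescaled operator has the required form, and its right-hand side is bounded by $\tau^{2l}\|\partial^\beta F\|_\infty$. By (10) and (11),
$$|\partial^\beta u(x)|+\tau|\nabla\partial^\beta u(x)|\le C\big(\tau^{-\Delta}\|u\|_H+\tau^{2l}\tau^{-s-l-d/2}\mathcal N\big)\le C\tau^{-\Delta}\mathcal N .$$
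This proves (ii) and (iii). The Hölder bound is the case $\lambda=1$. ∎

Since $\|\int a(\cdot,z)\psi(z)dz\|_{C^k}\le C\|\psi\|_{L^1}$, part (ii) gives (6).

## Appendix 3: Proof of Proposition 1

Write $B=A^*A$. Let $\nu_j$ be its positive eigenvalues and $\theta_j$ the corresponding coefficients of $\theta$. For $u\in H$ and $\psi\in L^2(\mathcal Z)$ put
$$N(u,\psi)=\big(\|u\|_H^2+\lambda\|\psi\|^2\big)^{1/2}.$$
By (6), $\|A^*\psi\|_{s,\infty}\le C\kappa(\lambda)N(A^*\psi,\psi)$. When no source condition is assumed, we set $\delta=0$ and take $M\ge\|\varphi_0\|_H$. Throughout, $0<\lambda\le1$. In Lemmas A.2 (i) and A.3, the constants depend on the model only through $\delta$ and $M$.

### A.3.1 Regularization bias

**Lemma A.2:** (i) *If $\delta>\delta^*$, then $\varphi_0$ is of class $C^s$ on $\mathcal S$ and $\|\varphi_\lambda-\varphi_0\|_{s,\infty}\le C\kappa(\lambda)\lambda^\delta$.* (ii) *If $\delta=\delta^*>0$ and $\varphi_0\in C^s(\mathcal X)$, then $\|\varphi_\lambda-\varphi_0\|_{s,\infty}\to0$ as $\lambda\to0$.*

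**Proof:** We have $\varphi_\lambda-\varphi_{2\lambda}=A^*\psi$ with $\psi=\lambda A(\lambda+B)^{-1}(2\lambda+B)^{-1}\varphi_0$, and
$$N(A^*\psi,\psi)^2\le\sum_j\frac{\lambda^2\nu_j^{1+2\delta}}{(\lambda+\nu_j)^3}\theta_j^2\le M^2\lambda^{2\delta}.\tag{12}$$
Hence $\|\varphi_\lambda-\varphi_{2\lambda}\|_{s,\infty}\le C\kappa(\lambda)\lambda^\delta$. Since $\varphi_\lambda\to\varphi_0$ in $H$, summation over $\lambda/2,\lambda/4,\dots$ proves (i).

In (ii) we have $\kappa(\lambda)\lambda^\delta=1$. Let $|\beta|\le s$. By (12) and Lemma A.1 (iii), $|\nabla\partial^\beta(\varphi_\lambda-\varphi_{2\lambda})|\le C/\tau(\lambda)$ on $\mathcal S$. The same lemma bounds $\nabla\partial^\beta\varphi_{\lambda'}$ by a constant for $\lambda'\in(1,2]$. Summing the geometric series over $\lambda,2\lambda,4\lambda,\dots$ gives $|\nabla\partial^\beta\varphi_\lambda|\le C/\tau(\lambda)$ on $\mathcal S$.

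Fix a small $\epsilon>0$ and average over a cube in $\mathcal S$ of side $\epsilon\tau(\lambda)$ containing $x$. By (10) and uniform continuity of $\partial^\beta\varphi_0$,
$$|\partial^\beta(\varphi_\lambda-\varphi_0)(x)|\le C\epsilon+C\epsilon^{-\Delta}\lambda^{-\delta}\|\varphi_\lambda-\varphi_0\|_H+o(1),$$
uniformly in $x\in\mathcal S$. Dominated convergence gives
$$\lambda^{-2\delta}\|\varphi_\lambda-\varphi_0\|_H^2=\sum_j\frac{\lambda^{2-2\delta}\nu_j^{2\delta}}{(\lambda+\nu_j)^2}\theta_j^2\to0 .$$
Let $\lambda\to0$ and then $\epsilon\to0$. ∎

### A.3.2 Expansion of the estimator

Define
$$\varepsilon=\sup_{\mathcal X\times\mathcal Z}|\hat a-a|,\qquad \zeta=\hat r-\hat A\varphi_0,\qquad L=A^*(\lambda+AA^*)^{-1},\qquad \Lambda=\lambda^{\min\{\delta,1/2\}}+\frac{\|\zeta\|}{\sqrt\lambda}.$$

**Lemma A.3:** (i) *For $g\in L^2(\mathcal Z)$,*
$$\|Lg\|_{s,\infty}\le C\kappa(\lambda)\min\{\lambda^{-1/2}\|g\|,\ \lambda^{-1}\|g\|_{L^1}\}.$$

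(ii) *If $\varepsilon\le\sqrt\lambda$, then $\|\hat\varphi_\lambda-\varphi_0\|_H\le C\Lambda$ and*
$$\|\hat\varphi_\lambda-\varphi_\lambda-L\zeta\|_{s,\infty}\le C\kappa(\lambda)\frac{\varepsilon}{\sqrt\lambda}\Lambda .$$

**Proof:** (i) Let $\psi=(\lambda+AA^*)^{-1}g$ and $u=A^*\psi=Lg$. Then $N(u,\psi)^2=\langle g,\psi\rangle\le\|g\|^2/\lambda$, which gives the first bound. For the second,
$$\lambda\|u\|_H^2+\|Au\|^2=\langle g,Au\rangle\le C\|g\|_{L^1}\|u\|_H .$$
So $\|u\|_H\le C\|g\|_{L^1}/\lambda$ and $\|Au\|\le C\|g\|_{L^1}/\sqrt\lambda$. As $\psi=(g-Au)/\lambda$, we get $\sqrt\lambda\|\psi\|_{L^1}\le C\|g\|_{L^1}/\lambda$. Apply (6).

(ii) Put $\hat\psi=(\lambda+\hat A\hat A^*)^{-1}\hat r$ and $\bar\psi=(\lambda+AA^*)^{-1}(A\varphi_0+\zeta)$. Then $\hat\varphi_\lambda=\hat A^*\hat\psi$ and $\bar\varphi:=A^*\bar\psi=\varphi_\lambda+L\zeta$. We have
$$N\big(\varphi_\lambda-\varphi_0,(\lambda+AA^*)^{-1}A\varphi_0\big)^2=\lambda\langle\varphi_0,(\lambda+B)^{-1}\varphi_0\rangle_H\le C\lambda^{\min\{2\delta,1\}}.$$
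Together with the computation in (i), this yields $\bar N:=N(\bar\varphi-\varphi_0,\bar\psi)\le C\Lambda$.

Let $\Gamma=\hat A-A$, whose operator norm is at most $\varepsilon$. Put $u=\hat\varphi_\lambda-\bar\varphi$ and $\psi=\hat\psi-\bar\psi$. Both $\hat A(\hat\varphi_\lambda-\varphi_0)+\lambda\hat\psi$ and $A(\bar\varphi-\varphi_0)+\lambda\bar\psi$ equal $\zeta$. Hence
$$u=\hat A^*\psi+\Gamma^*\bar\psi,\qquad \hat Au+\lambda\psi=-\Gamma(\bar\varphi-\varphi_0).$$
Take scalar products with $u$ and $\psi$, respectively, and add:
$$N(u,\psi)^2=\langle\Gamma u,\bar\psi\rangle-\langle\Gamma(\bar\varphi-\varphi_0),\psi\rangle\le\frac{\varepsilon}{\sqrt\lambda}N(u,\psi)\bar N .$$
Thus $N(u,\psi)\le\varepsilon\bar N/\sqrt\lambda$ and $N(\hat\varphi_\lambda-\varphi_0,\hat\psi)\le2\bar N$, which proves the first claim.

Finally, write $u=A^*\psi+\Gamma^*\hat\psi$. By Lemma A.1 (i), both $\|\Gamma^*\hat\psi\|_H$ and $\|\Gamma^*\hat\psi\|_{s,\infty}$ are at most $C\varepsilon\|\hat\psi\|\le C\varepsilon\bar N/\sqrt\lambda$. So $N(A^*\psi,\psi)\le C\varepsilon\bar N/\sqrt\lambda$, and (6) concludes. ∎

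### A.3.3 Sampling error

**Lemma A.4:** *Under C.1–C.3 and (4) there is $c_1>0$, depending only on $m$, the dimensions and the tuning exponents, such that with probability tending to one $\varepsilon\le\lambda_T^{1/2+c_1}$ and $\|\zeta\|\le\lambda_T$. On this event,*
$$\|\hat\varphi_\lambda-\varphi_\lambda\|_{s,\infty}\le C\kappa(\lambda)\big(\lambda^{1/2}+\lambda^{\min\{\delta,1/2\}+c_1}\big)\qquad\text{for all }\lambda\in[\lambda_T,1].\tag{13}$$

**Proof:** The usual uniform bound for a kernel density estimator follows from Bernstein's inequality on a grid and Taylor's formula. It is
$$\sup|\hat f-f|=O_p\Big(\sqrt{\log T/(Th^{d+p}h_1^q)}+h^m+h_1^m\Big).\tag{14}$$
By C.3, $\varepsilon$ has the same order. By (4), this order is $o(\lambda_T^{1/2+c_1})$ for small $c_1$.

Let $\varphi^h(y)=\int_{\mathcal X}\varphi_0(x)K_h(y-x)dx$, so that $\|\varphi^h\|\le C$ and $\|\varphi^h\|_\infty\le Ch^{-d/2}$. Then
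$$\zeta(z)=\sqrt{\hat w(z)}\ \frac1T\sum_t\big(Y_t-\varphi^h(X_t)\big)K_h(Z_t-z)K_{h_1}(V_t-v).\tag{15}$$
By (1) and C.1, the average has mean $O(h^m+h_1^m)$ and variance $O(1/(Th^ph_1^q))$, uniformly in $z$. So $\|\zeta\|=o_p(\lambda_T)$ by (4). Lemma A.3 gives (13). ∎

Parts (i) and (ii) of Proposition 1 follow from (13), Lemma A.2 and $\delta^*<1/2$. For (iii), use (13) with $\delta=0$ and $\kappa=1$. Injectivity gives $\varphi_\lambda\to\varphi_0$ in $H$, and embedding concludes. ∎

## Appendix 4: Proof of Proposition 2

### A.4.1 Spikes

**Lemma A.5:** *Let $\Delta\ge0$. There is $c_2>0$ such that, for every small $\lambda$, some $\xi\in C_c^\infty(\mathbb R^d)$ supported in $\{|x|\le\lambda^{c_2}\}$ satisfies $\int\xi=0$, $\|\xi\|_{H^l}=1$ and*
$$|\partial_1^s\xi(0)|\ge c\kappa(\lambda),\qquad \sqrt\lambda\|\mathcal D\xi\|_{C^k}\le C,\qquad \sqrt\lambda\|\mathcal D\xi\|_{C^{k-1}}\le C\lambda^{c_2}.$$

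**Proof:** Fix a smooth $b$ supported in the unit ball, with $\int b=0$ and $b(x)=x_1^s/s!$ for $|x|\le1/2$.

If $\Delta>0$, normalize $b(\cdot/\tau)$ with $\tau=\tau(\lambda)$. Its Sobolev norm is of order $\tau^{d/2-l}$. So $|\partial_1^s\xi(0)|\asymp\tau^{-\Delta}$ and $\|\mathcal D\xi\|_{C^j}\le C\tau^{-l-d/2-j}$, as required.

If $\Delta=0$, we use a dyadic version of the functions of Moser (1971). Let $n$ be the largest integer with $4^{n(2l+k)}\le\lambda^{-1/2}$, and put
$$g(x)=\sum_{i=n}^{2n}2^{-is}b(2^ix).$$
Since $l>s$, the derivatives of order $l$ of the summands live on essentially disjoint annuli. Their $L^2$ norms do not depend on $i$. The lower-order derivatives of $g$ have bounded $L^2$ norms. Hence $\|g\|_{H^l}\asymp\sqrt n$. Moreover, $\partial_1^sg(0)=n+1$ and $\|\mathcal Dg\|_{C^j}\le C4^{n(2l+j)}$, and $g$ is supported in $\{|x|\le2^{-n}\}$. Take $\xi=g/\|g\|_{H^l}$. ∎

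### A.4.2 Identified designs with prescribed eigenfunctions

Let $\mathcal O$ be an open ball with closure in $(0,1)^d$. Fix a density $f_0\in C^\infty(\mathbb R^d)$ that is positive on $(0,1)^d$, zero elsewhere, and constant on $\mathcal O$. Let $\chi_n(z)=\sqrt2\cos(\pi nz_1)$ for $n\ge1$. These functions are orthonormal in $L^2(\mathcal Z)$ and orthogonal to constants.

**Lemma A.6:** *Let $\phi_1,\phi_2,\dots\in C_c^\infty(\mathcal O)$ be a finite or infinite $H$-orthonormal sequence with zero integrals. Suppose that, for some point $x^*$, every compact set not containing $x^*$ meets finitely many of their supports. Let $\sigma_i>0$ be such that*
$$\Pi(x,z)=\sum_i\sigma_i\,\mathcal D\phi_i(x)\chi_{2i}(z)$$
*converges in $C^k$ and $|\Pi|\le f_0/2$. Let $u_0\in C_c^\infty((0,1)^d)$ be $H$-orthogonal to all $\phi_i$.*

*Then there is $\Pi'\in C^\infty$, with all derivatives bounded and $\|\Pi'\|_{C^k}\le1$, such that $f(x|z)=f_0+\Pi+\Pi'$ is a conditional density on $\mathcal X$. The operator $A_0$ with this kernel is injective on $L^2(\mathcal X)$. As an operator on $H$, it satisfies $A_0\phi_i=\sigma_i\chi_{2i}$ and $A_0^*\chi_{2i}=\sigma_i\phi_i$, and $u_0$ is in the range of $A_0^*$.*

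**Proof:** Note that $\int\mathcal D\phi_i=\int\phi_i=0$, that $\int f_0\phi_i=0$, and that $\int\phi_i\mathcal D\phi_j=\langle\phi_i,\phi_j\rangle_H$.

Let $g_1=\mathcal Du_0$, and let $g_2,g_3,\dots\in C_c^\infty((0,1)^d\setminus\{x^*\})$ be dense in $L^2(\mathcal X)$. Define
$$\tilde g_n=g_n-\sum_i\Big(\int g_n\phi_i\Big)\mathcal D\phi_i-\Big(\int g_n\Big)f_0 .$$
Each sum has finitely many nonzero terms, and none if $n=1$. Thus $\tilde g_n$ is smooth, $|\tilde g_n|\le C_nf_0$, and $\int\tilde g_n=\int\tilde g_n\phi_i=0$ for all $i$. Put
$$\Pi'(x,z)=\sum_n\epsilon_n\tilde g_n(x)\chi_{2n-1}(z).$$
Choose $\epsilon_n>0$ so small that the $n$th term has $C^{k+n}$ norm at most $2^{-n}$ and modulus at most $2^{-n-2}f_0$. Then $f(x|z)\ge f_0/4$, and it integrates to one.

The formulas for $A_0\phi_i$ and $A_0^*\chi_{2i}$ follow from the orthogonality relations above. Also,
$$A_0^*\Big(\chi_1/\epsilon_1+\int g_1\Big)=\mathcal D^{-1}g_1=u_0 .$$
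If $A_0u=0$, then $u$ is $L^2$-orthogonal to $f_0$, to every $\mathcal D\phi_i$ and to every $\tilde g_n$. It is then orthogonal to every $g_n$, so $u=0$. ∎

We complete the design by $f(x,z,v)=f(x|z)f_{Z,V}(z,v)$, where $f_{Z,V}\in C_c^\infty$ is a fixed density equal to a positive constant on $\mathcal Z\times\mathcal V$. For constant $w$, we then have $A=\vartheta A_0$ with a constant $\vartheta>0$, at every $v$.

### A.4.3 The construction

The function $F_0=\mathcal D\varphi_0$ has compact support. It is nonzero, because $\int\varphi_0F_0=\|\varphi_0\|_H^2$. Hence $\partial_1F_0\ge c>0$ on some ball $\mathcal O$ contained in the support of $\varphi_0$.

For each $j\ge j_0$ choose four balls in $\mathcal O$ of radius $\rho_j=cj^{-2}$. Take all these balls disjoint, and converging to a point $x^*$ as $j\to\infty$. The integer $j_0$ will be large. Let $\omega_j>0$ be a sequence that decays at least geometrically, to be specified below.

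*Bumps.* Fix a smooth $b_0\ge0$ supported in the unit ball, with $b_0(0)=1$. In each of the first two balls, with center $y$, place the function $-(\partial_1b_0)((x-y)/\rho_j)$. It has zero integral, and its scalar product with $\varphi_0$ in $H$ is
$$\rho_j\int\partial_1F_0(x)\,b_0((x-y)/\rho_j)\,dx\ \ge\ c\rho_j^{d+1}.$$
So the projection of $\varphi_0$ on the plane spanned by these two functions has norm at least $cj^{-C}$. This exceeds $\omega_j$ for $j\ge j_0$. The plane therefore contains a unit vector $e_j$ with $\langle\varphi_0,e_j\rangle_H=\omega_j$. Every $C^n$ norm of $e_j$ grows at most polynomially in $j$.

*Spikes.* In the other two balls place two translates of the function of Lemma A.5, with a parameter $\lambda'_j$ small enough for them to fit. Their span contains a unit vector $\xi_j$ orthogonal to $\varphi_0$. One of its two coefficients is at least $1/\sqrt2$ in modulus, so $\|\xi_j\|_{s,\infty}\ge c\kappa(\lambda'_j)$.

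*The design.* The function $u_1=\sum_j\omega_je_j$ belongs to $C_c^\infty((0,1)^d)$, and $u_0=\varphi_0-u_1$ is orthogonal to all $e_j$ and $\xi_j$. Apply Lemma A.6 to this $u_0$ and to the functions
$$\frac{e_j+\xi_j}{\sqrt2},\qquad\frac{e_j-\xi_j}{\sqrt2},\qquad j\ge j_0,$$
listed in increasing order of $j$, with singular values $\varsigma_j$ and $2\varsigma_j$. We choose $\varsigma_j$ and check the conditions on $\Pi$ below. Put $\nu_j=\vartheta^2\varsigma_j^2$.

*The bias.* We have $\varphi_0-\varphi_\lambda=\lambda(\lambda+B)^{-1}(u_0+u_1)$. The ranges of $A^*$ and $B^{1/2}$ coincide. Hence Lemma A.2 (i), with $\delta=1/2$, bounds the contribution of $u_0$ by $C\kappa(\lambda)\sqrt\lambda$. On the two balls carrying $\xi_j$, the contribution of $u_1$ is exactly
$$\frac{\omega_j}2\Big(\frac{\lambda}{\lambda+\nu_j}-\frac{\lambda}{\lambda+4\nu_j}\Big)\xi_j=\frac{3\omega_j\lambda\nu_j}{2(\lambda+\nu_j)(\lambda+4\nu_j)}\,\xi_j .$$
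Consequently, whenever $\lambda\asymp\varsigma_j^2$,
$$\|\varphi_\lambda-\varphi_0\|_{s,\infty}\ \ge\ c\,\omega_j\kappa(\lambda'_j)-C\kappa(\lambda)\sqrt\lambda .\tag{16}$$

### A.4.4 Proof of part (i)

Take
$$\varsigma_j=2^{-j},\qquad \omega_j=\varsigma_j^{2\delta}/j,\qquad \lambda'_j=\varsigma_j^2j^{2k+4}.$$
For large $j_0$ the spikes fit in their balls. The $j$th pair of terms of $\Pi$ has $C^k$ norm at most
$$Cj^k\varsigma_j\big(j^C+(\lambda'_j)^{-1/2}\big)\le Cj^{-2}.$$
Thus $\Pi$ converges in $C^k$, and $|\Pi|\le f_0/2$ for large $j_0$. Since $\sum_j\omega_j^2\varsigma_j^{-4\delta}<\infty$, the function $u_1$ is in the range of $B^\delta$. So is $u_0$, and Assumption 2 holds.

The joint density of $(Y,X,Z,V)$ has bounded, uniformly continuous derivatives up to order $k$ on the whole space. The same is true of $f$, $f(x|z)$ and $\mu$. The density of $(Z,V)$ is a positive constant on the cube, all conditional moments of $Y$ are bounded, and $A$ is compact and injective. This verifies C.1 and the conditions of GS listed in Section 4.

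Given a small $\lambda$, choose $j$ with $\varsigma_{j+1}^2<\lambda\le\varsigma_j^2$. Then $j\asymp|\log\lambda|$. Since $\delta^*<1/2$, we have $\kappa(\lambda_j')\ge cj^{-k-2}\kappa(\lambda)$. By (16) and (13), with probability tending to one, for all small $\lambda\ge\lambda_T$,
$$\|\hat\varphi_\lambda-\varphi_0\|_{s,\infty}\ \ge\ \kappa(\lambda)\lambda^\delta\Big(c|\log\lambda|^{-k-3}-C\lambda^{1/2-\delta}-C\lambda^{c_1}\Big).$$
This gives (7) for small $\lambda_0$. ∎

### A.4.5 Proof of part (ii)

Take $\omega_j=2^{-j}$. As $\kappa$ is unbounded, we can choose $\lambda'_j$ with $\kappa(\lambda_j')\ge4^j$. Then choose $\varsigma_j\downarrow0$ so fast that the $j$th pair of terms of $\Pi$ has $C^j$ norm at most $2^{-j}$. For large $j_0$, Lemma A.6 applies, and the design has bounded derivatives of every order.

Let $T_j=\lceil\varsigma_j^{-2/\gamma}\rceil$, so that $\lambda_{T_j}\asymp\varsigma_j^2$. By (16), the bias at $T_j$ is at least $c2^j-o(1)$.

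The proofs of Lemmas A.1–A.4 remain valid when $k$ is replaced by any larger integer for which the last bound in C.1 holds, and $c_1$ does not depend on that integer. Take it so large that the corresponding $\delta^*$ is below $c_1$. Then (13) with $\delta=0$ gives $\|\hat\varphi-\varphi_{\lambda_T}\|_{s,\infty}=o_p(1)$, and the claim follows. ∎

## Appendix 5: Proof of Proposition 3

Write $\lambda=\lambda_T$ and $\kappa=\kappa(\lambda)$. By (8), $h^m=\lambda^{1/2+\delta}$ and $Th^{2m+q}=\log T$.

### A.5.1 Lower bound

We use Theorem 2.5 of Tsybakov (2009). Suppose that $J+1$ parameters are pairwise at distance at least $2\rho$, and that the Kullback–Leibler divergence of each sample law from the first is at most $(\log J)/10$. Then every estimator errs by at least $\rho$, for one of these parameters, with probability bounded away from zero as $J\to\infty$. As in Chen and Reiss (2011), we add Gaussian noise to the reduced form.

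Let $\Delta\ge0$, and fix a ball $\mathcal O\subset\mathcal S$ with closure in $(0,1)^d$. Let $J=\lfloor\lambda^{-c_3}\rfloor$. Take $c_3>0$ so small that $J\le1/h$, that $J^k\le\lambda^{-c_2}$, and that $\mathcal O$ contains $J$ disjointly supported translates $\xi_1,\dots,\xi_J$ of the function of Lemma A.5.

Apply Lemma A.6 with $\phi_i=\xi_i$, $\sigma_i=\sqrt\lambda$ and $u_0=0$. The terms of $\Pi$ have disjoint supports, and $\|\Pi\|_\infty\le C\lambda^{c_2}\to0$. Its derivatives of order at most $k$ in $x$ alone are bounded by $C$. Those involving $z$ are bounded by $C\lambda^{c_2}J^k\le C$. We obtain one design, common to all hypotheses, with $\|f\|_{C^k}\le C$.

Let $b_0$ be a bump on $\mathbb R^q$ as in A.4.3, with $b_0=1$ if $q=0$. For a small $\epsilon>0$, define $\varphi^{(0)}=0$ and
$$\varphi^{(i)}(x,v)=\epsilon\lambda^\delta\xi_i(x)b_0(v/h),\qquad i=1,\dots,J.$$
Let $U'$ be standard normal and independent of $(X,Z,V)$. Put $Y=U'$ under hypothesis $0$, and under hypothesis $i\ge1$ put
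$$Y=E[\varphi^{(i)}(X,V)\mid Z,V]+U'=\epsilon h^m\chi_{2i}(Z)b_0(V/h)+U' .$$

Then (1) holds. Since $J\le1/h$, we have $\|\mu\|_{C^m}\le C$. Since $B\xi_i=\vartheta^2\lambda\xi_i$, Assumption 2 holds with $\|\theta\|_H\le C\epsilon$. The conditional exponential moment of $Y$ is bounded. So all these laws belong to $\mathcal P$ when $M$ is large.

The parameters are pairwise at distance at least $c\epsilon\kappa\lambda^\delta=c\epsilon R_T$. The divergences from hypothesis $0$ are at most $C\epsilon^2Th^{2m+q}=C\epsilon^2\log T$, which is below $(\log J)/10$ for small $\epsilon$.

If $\Delta<0$ and $q\ge1$, use one fixed unit vector $\xi\in C_c^\infty(\mathcal O)$ with zero integral and singular value $\sqrt\lambda$. Take $\varphi^{(i)}=\epsilon\lambda^\delta\xi(x)b_0((v-v_i)/h)$, with $J\asymp1/h$ points $v_i\in\mathcal V$ at mutual distances above $2h$. The same bounds hold with $\kappa=1$. ∎

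### A.5.2 Upper bound

By Lemma A.2 (i), it suffices to bound $\hat\varphi-\varphi_\lambda$. All constants below are uniform over $\mathcal P$.

*Reduction to grids.* The event $\max_t|Y_t|\le T$ has probability tending to one uniformly over $\mathcal P$. On this event, $\hat f$, $\hat\mu$ and their Lipschitz constants are at most $T^C$. The resolvent identity shows that $\hat\psi=(\lambda+\hat A\hat A^*)^{-1}\hat r$ is Lipschitz in $v$, in $L^2(\mathcal Z)$, with constant $T^C$. By Lemma A.1 (i), so is $\hat\varphi=\hat A^*\hat\psi$ in the norm $\|\cdot\|_{s,\infty}$. The same argument applies to $\varphi_\lambda$.

For fixed $v$, the function $\zeta$ is Lipschitz in $z$, and $\partial^\beta L\zeta$ is Hölder in $x$ by Lemma A.1 (ii). Both constants are at most $T^C$. Hence it is enough to bound all quantities on grids in $(x,z,v)$ of polynomial cardinality.

*A deviation inequality.* We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If $W_t$ are i.i.d. and $E|W_t|^n\le n!\,b_1^2b_2^{n-2}/2$ for all $n\ge2$, then their average is within $b_1\sqrt{2y/T}+b_2y/T$ of its mean with probability at least $1-2e^{-y}$.

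For a deterministic function $G$, the variable $YG(Z)K_h(V-v)$ satisfies this condition with $b_1=Ch^{-q/2}\|G\|$ and $b_2=Ch^{-q}\|G\|_\infty$. So does $\varphi^h(X)G(Z)K_h(V-v)$, with $b_2$ multiplied by $h^{-d/2}$. Take $y$ equal to a large multiple of $\log T$. With probability tending to one, simultaneously for polynomially many pairs $(G,v)$, the average of $(Y_t-\varphi^h(X_t))G(Z_t)K_h(V_t-v)$ is within
$$C\big(h^m\|G\|+h^{2m-d/2}\|G\|_\infty\big)\tag{17}$$
of its mean. If $f$ is known, then $\zeta=\hat\mu-\mu$. In that case only the term in $Y_t$ is needed, and (17) holds without the factor $h^{-d/2}$.

*The linear term.* Fix $x\in\mathcal S$ and $|\beta|\le s$. By Lemma A.3 (i) and duality, $\partial^\beta L\zeta(x)=\int_{\mathcal Z}g\zeta$ for a deterministic $g$ with
$$\|g\|\le C\kappa/\sqrt\lambda,\qquad\|g\|_\infty\le C\kappa/\lambda .$$
By (15), this is an average of the above form with $G(z')=\int_{\mathcal Z}g(z)K_h(z'-z)dz$, which obeys the same two bounds. Its mean is at most $Ch^m\|g\|$ in modulus. Thus (17) gives
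$$\|L\zeta\|_{s,\infty}\le C\kappa\lambda^\delta\big(1+\lambda^\delta h^{-d/2}\big).\tag{18}$$
If $f$ is known, the factor $h^{-d/2}$ is absent and $\hat\varphi-\varphi_\lambda=L\zeta$. This completes the proof in that case.

*The remainder.* Condition (9) is equivalent to the two inequalities
$$\lambda^\delta\le h^{(d+2p)/2},\qquad\lambda^{1/2}\le h^{(d+p)/2}.\tag{19}$$
The first shows that (18) is at most $CR_T$.

Apply (17) with $G=K_h(\cdot-z)$. Since $2m>d+p$, we get $\|\zeta\|\le Ch^{m-p/2}$. The argument for (14) is uniform over $\mathcal P$ and $v$, and gives $\varepsilon\le Ch^{m-(d+p)/2}$ with probability tending to one. Hence, by (19),
$$\frac{\varepsilon}{\sqrt\lambda}\le C\lambda^\delta h^{-(d+p)/2}\le Ch^{p/2}\to0,$$
$$\Lambda\le C\big(\lambda^{1/2}+\lambda^\delta h^{-p/2}\big)\le Ch^{(d+p)/2}.$$
Lemma A.3 (ii) now bounds the remainder by
$$C\kappa\cdot\lambda^\delta h^{-(d+p)/2}\cdot h^{(d+p)/2}=CR_T .\qquad∎$$
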